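# Forgetting Is the Hard Part: Instructional Sequencing with Monotone Transfer Below and Above Load One

Claude

*Autonomous unpublished manuscript*

## Abstract

If a student can forget, is planning instruction still a deterministic problem? Han et al. showed that it is when mastery is permanent. We add independent forgetting at a common rate $\delta$ to their fully observed model, assume that transfer is monotone, and ask for simultaneous mastery of all $n$ concepts. The answer is governed by the *load* $\lambda=\delta C^*$, where $C^*$ is the optimal cost without forgetting.

We determine the worst-case price of forgetting exactly, for every $n$ and $\lambda$. Teaching the earliest missing concept of an optimal deterministic order is within a factor $\lambda^{-1}\ln\frac1{1-\lambda}$ of the best adaptive policy when $\lambda<1$. It is within $1+\ln n$ when $\lambda=1$.

Allowing load $1+\varepsilon$, for any fixed $\varepsilon>0$, makes the optimal cost EXP-hard to approximate within $2^{n^{1-\varepsilon}}$. This holds with no prerequisites, unit attempt costs, nonnegative pairwise logistic transfer, and a nearly optimal deterministic order supplied as input. Polynomial-time approximation within this factor is therefore impossible, unconditionally. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, the factor is also out of reach for every succinct deterministic shortest-path reformulation and every stationary policy of polynomial circuit size.

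## 1 Introduction

When can a teacher choose a good course of instruction by solving a deterministic problem? Han, Chen, Jiang, Shi and Stevens [1] answer this for a learner who never forgets. In their model, an attempt at concept $v$ in mastery state $s$ costs $T_v$ and succeeds with probability $p(v,s)$. They replace the random attempts by one edge of length $T_v/p(v,s)$ and conclude that the difficulty lies in choosing an order. They observe that forgetting generally breaks this reduction, and they leave it as an extension.

Losing an exact identity need not mean losing the method. The deterministic order might remain nearly optimal, or a richer deterministic model might take its place. We determine when each is possible, for monotone transfer and memoryless forgetting at a common rate $\delta$. The deciding quantity is the load $\lambda=\delta C^*$: the length of the best forgetting-free course divided by the mean retention time.

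Our first result is a reduction with an exact worst-case loss. Given an order, consider the policy that always teaches its earliest missing concept. A polynomial potential bounds this policy's cost in closed form. For an optimal order, the loss is constant for fixed $\lambda<1$ and logarithmic at $\lambda=1$. At $\lambda=0.1$, for example, it is below $5.4\%$. If all prerequisite and transfer dependencies together form an acyclic graph, a topological order gives an exactly optimal policy at every load.

Our main result is that, unless $\mathrm{PSPACE}=\mathrm{EXP}$, no reduction to a succinct shortest-path problem extends past load one. On instances of load at most $1+\varepsilon$, it is EXP-complete to tell whether forgetting multiplies the optimal cost by at most $2^{n^\varepsilon}$ or by at least $2^{n^{1-\varepsilon}}$. The gap is nearly the largest possible, since our first result bounds this multiplier by $2^{O(n)}$. The hard instances use the pairwise logistic form of the constructed examples in [1].

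The model offers little from which to build such a proof. Additional knowledge never lowers a success probability, the teacher can retry every failure, and all stored information decays at the same rate. We show that forgetting itself supplies negation, a clock, and random challenges that the teacher cannot dictate.

Section 3 gives the reduction, and Section 4 gives the hardness theorem. Complete proofs are in the supplementary material.

## 2 Related Work

### 2.1 Instructional Sequencing and Review

The closest work is [1], whose costs and deterministic ordering problem we adopt. Its strongest lower bound is NP-hardness of exact optimization without forgetting. Novikoff, Kleinberg and Strogatz [2] study review under deterministic spacing constraints. Reddy et al. [3] use a heuristic queueing approximation to predict a transition in flashcard throughput, and they test it experimentally. These two review models have no transfer between items.

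### 2.2 Repair Queues and Epidemic Control

Without transfer, our model is a finite-source repair queue. Kameda [4] showed that server utilization in such queues can be independent of the scheduling discipline, even with unequal service rates. Our potential is a hitting-time form of that invariance, which we use as a comparison tool for state-dependent rates.

Policies that follow a deterministic order and repair deviations also appear in epidemic control. Examples are the CURE policy of Drakopoulos, Ozdaglar and Tsitsiklis [5] and the priority planning of Scaman, Kalogeratos and Vayatis [6].

### 2.3 Complexity of Stochastic Planning

Propositional probabilistic planning [7] and control of closed queueing networks [8] are EXP-complete. Obstacles to compact policies are known for general factored MDPs [9]. Those models allow a reduction to prescribe the transitions of a machine. Here it can choose only biases, nonnegative transfer weights, and one forgetting rate.

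We borrow the sum-check protocol [10] and its layer-by-layer use by Goldwasser, Kalai and Rothblum [11]. Our negation gadget adapts Berkowitz's pseudo-complements for slice functions [12].

## 3 Model and Approximate Reduction

**Definition 1 (Curriculum).** Let $G$ be a prerequisite DAG on a set $V$ of $n$ concepts. Concept $v$ has attempt cost $T_v>0$ and success probability $p(v,s)\in(0,1]$ for each $s\subseteq V\setminus\{v\}$. Transfer is *monotone* throughout: $p(v,s)$ is nondecreasing in $s$. Put $c(v,s)=T_v/p(v,s)$. For a prerequisite-valid order $\sigma=(v_1,\dots,v_n)$, define
$$c^\sigma_{v_i}=c(v_i,\{v_1,\dots,v_{i-1}\}),\qquad C(\sigma)=\sum_v c_v^\sigma,\qquad C^*=\min_\sigma C(\sigma).$$
Also put $c_v^{\min}=c(v,V\setminus\{v\})$.

**Definition 2 (Sequencing with forgetting).** The observed state is the set $s$ of currently mastered concepts, initially empty. At each instant the teacher selects some $v\notin s$ whose ancestors all lie in $s$. This concept is acquired at rate $1/c(v,s)$. Independently, each mastered concept is lost at rate $\delta$.

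Policies may be randomized and history-dependent. Let $J^\pi$ be the expected time for policy $\pi$ to reach $V$, and let $J^*=\inf_\pi J^\pi$. The *load* is $\lambda=\delta C^*$.

Continuous time is only a convenience. Put $\zeta_v=1+n\delta T_v$. The same Bellman equation describes a discrete model in which an attempt costs $T_v/\zeta_v$ and has the following exclusive outcomes:

- It succeeds with probability $p(v,s)/\zeta_v$.
- It loses $u$ with probability $\delta T_v/\zeta_v$, for each $u\in s$.
- Otherwise it changes nothing.

At $\delta=0$ this is the model of [1]. Every policy has finite expected cost, because $n$ consecutive acquisitions have probability bounded away from zero. Hence an optimal stationary policy exists, and a linear program with $2^n$ variables computes $J^*$ [13].

The *repair-first policy* $\pi_\sigma$ always teaches the earliest missing concept of $\sigma$. Write $e_i$ for the $i$th elementary symmetric polynomial, and define
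$$\Psi(a)=\sum_{i=1}^n (i-1)!\,\delta^{i-1}e_i(a),\qquad \rho_n(\lambda)=\sum_{i=1}^n\frac{\lambda^{i-1}}{i}\prod_{j=0}^{i-1}\Bigl(1-\frac jn\Bigr).$$

**Theorem 1 (Exact worst-case price of forgetting).** *For every monotone curriculum, every $\delta\ge0$ and every valid order $\sigma$,*
$$\max\{C^*,\Psi(c^{\min})\}\le J^*\le J^{\pi_\sigma}\le\Psi(c^\sigma)\le\rho_n\bigl(\delta C(\sigma)\bigr)\,C(\sigma).$$
*The maximum of $J^*/C^*$ over instances with $n$ concepts and load $\lambda$ is exactly $\rho_n(\lambda)$.*

*Proof sketch.* If the costs are constants $a_v$, then $\Psi$ evaluated on the mastered concepts has drift exactly one, whatever is taught. Monotonicity gives one-sided comparisons for state-dependent costs. Maclaurin's inequality shows that equal costs are worst. See Appendix A.

**Corollary 1 (Regimes).** *Let transfer be monotone, and let $\sigma$ attain $C^*$.*

1. *If $0<\lambda<1$, then $J^{\pi_\sigma}\le\lambda^{-1}\ln\frac1{1-\lambda}\cdot C^*$. No smaller factor works for all $n$.*
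2. *If $\lambda\le1$, then $J^{\pi_\sigma}\le(1+\ln n)C^*$. Moreover, $\rho_n(1)=\Theta(\log n)$.*
3. *For fixed $\lambda>1$, $\rho_n(\lambda)=2^{\Theta(n)}$.*
4. *Add to $G$ an edge $u\to v$ whenever $p(v,\cdot)$ depends on $u$. If the result is acyclic, then repair-first along any of its topological orders is optimal for every $\delta$, and $J^*=\Psi(c^{\min})$.*

Thus, up to load one, a single order certifies a logarithmic approximation. For explicit instances with $\lambda\le1$, distinguishing $J^*\le B$ from $J^*>(1+\ln n)B$ is in NP: the certificate is an order with $C(\sigma)\le B$.

## 4 Computational Complexity Above Load One

A *logistic instance* has $T_v=1$, a rational $\delta$, and
$$p(v,s)=\Bigl(1+2^{-b_v-\sum_{u\in s}w_{uv}}\Bigr)^{-1},\qquad w_{uv}\ge0,$$
with integer biases and weights written in unary. Call it *$\varepsilon$-critical* if it has no prerequisite edges and comes with an order $\sigma$ satisfying
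$$1-\varepsilon\le\delta C^*\le\delta C(\sigma)\le1+\varepsilon.$$
On such an instance, the deterministic problem of [1] has already been solved up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

**Theorem 2 (Hardness just above load one).** *Fix $0<\varepsilon<1/2$. On $\varepsilon$-critical logistic instances, under deterministic polynomial-time reductions:*

1. *It is EXP-complete to distinguish $J^*\le2^{n^\varepsilon}C^*$ from $J^*\ge2^{n^{1-\varepsilon}}C^*$.*
2. *It is PSPACE-hard to distinguish $J^*\le n^2C^*$ from $J^*\ge2^{n^{1-\varepsilon}}C^*$.*

*Proof sketch.* We make the teacher act as the prover in an interactive proof. Large blocks of slowly learned concepts represent literals. Forgetting then plays three roles.

- **Negation.** It caps how many slow concepts can be mastered at once. If the other blocks nearly exhaust this capacity, a given block must be nearly empty. This is a monotone test for absence.
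- **A clock.** A full block needs a predictable time to empty. We arrange that a record of one configuration remains readable during the next configuration, but no later.
- **Randomness.** Some concepts are temporarily almost impossible to teach. In a large pool, some survive this period, but any specified one probably does not. The survivors supply the verifier's challenges.

An accepting transcript unlocks the whole curriculum. On a false statement, finishing requires an exponentially unlikely event. See Appendix B.

**Corollary 2 (No deterministic collapse).** *Fix $0<\varepsilon<1/2$, and consider $\varepsilon$-critical logistic instances. No deterministic polynomial-time algorithm approximates $J^*$ within $2^{n^{1-\varepsilon}}$. Furthermore, each of the following implies $\mathrm{PSPACE}=\mathrm{EXP}$.*

1. *$J^*$ is always within this factor of the optimum of a deterministic shortest-path problem that is succinct in the following sense. Its vertices and nonnegative rational edge lengths have polynomial bit size, and its endpoints, edges and lengths are computable from the instance in polynomial space.*
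2. *Every instance has a deterministic stationary policy within this factor of optimal that is computed by a circuit of polynomial size. The circuit may depend arbitrarily on the instance.*

The first item covers the lattice of [1], any reweighting of it computable in polynomial space, and any enlargement of its states by polynomially many bits.

## 5 Conclusion

With monotone transfer and uniform memoryless forgetting, deterministic sequencing remains approximately valid while the forgetting-free course fits within one mean retention time. Finding the best order is still NP-hard in that range [1]. Beyond it, even a very coarse estimate of the optimal cost is EXP-hard, although a good order is given.

These are worst-case statements about fully observed, simultaneous mastery. The hard curricula are engineered and very large, and we make no claim that fitted learner models resemble them. Spacing effects, hidden mastery, and forgetting that cascades to dependent concepts lie outside the model.

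---

# Supplementary Material

## A Proof of Theorem 1: Exact Worst-Case Price of Forgetting

The state space is finite, the rates are bounded, and the completion time has finite mean. Dynkin's formula therefore applies at completion under every policy.

### A.1 A Potential with Unit Drift

Fix positive numbers $(a_v)$ and write $a_U=\prod_{v\in U}a_v$. Define
$$g(s)=\sum_{\varnothing\ne U\subseteq s}(|U|-1)!\,\delta^{|U|-1}a_U,\qquad \Gamma(s)=\sum_{U\subseteq s}|U|!\,\delta^{|U|}a_U.$$
Then $g(\varnothing)=0$ and $g(V)=\Psi(a)$. For $v\notin s$,
$$g(s\cup\{v\})-g(s)=a_v\Gamma(s),\qquad \delta\sum_{u\in s}\bigl(g(s)-g(s\setminus\{u\})\bigr)=\Gamma(s)-1.$$
The second identity holds because each nonempty $U$ is counted $|U|$ times. While $v$ is taught, the drift of $g$ is therefore
$$1+\Gamma(s)\Bigl(\frac{a_v}{c(v,s)}-1\Bigr).\tag{1}$$

For $a=c^{\min}$, monotonicity makes (1) at most one under every policy. Hence $J^*\ge\Psi(c^{\min})$.

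Under $\pi_\sigma$, all $\sigma$-predecessors of the selected concept are mastered. The action is thus feasible, and $c(v,s)\le c_v^\sigma$. For $a=c^\sigma$, (1) is at least one, so $J^{\pi_\sigma}\le\Psi(c^\sigma)$.

Maclaurin's inequality states that $e_i(c^\sigma)\le\binom ni(C(\sigma)/n)^i$. Substituting it gives the last inequality of the theorem. If all costs equal one constant, both this inequality and $\Psi(c^{\min})\le\Psi(c^\sigma)$ are equalities. In that case $J^*=\rho_n(\lambda)C^*$.

### A.2 Forgetting Cannot Help

Let $S$ be the set of concepts mastered at least once so far. It is an order ideal containing the current state $s$. Let $\operatorname{dist}(S)$ be the least forgetting-free cost of completing $S$.

Only acquiring a concept $v\notin S$ changes $S$, and then
$$\operatorname{dist}(S)-\operatorname{dist}(S\cup\{v\})\le c(v,S)\le c(v,s).$$
So $\operatorname{dist}(S)$ decreases at expected rate at most one. It starts at $C^*$ and ends at zero, which gives $J^*\ge C^*$. ∎

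### A.3 Proof of Corollary 1

Each product in $\rho_n$ increases to one as $n$ grows. For $0<\lambda<1$, this gives $\rho_n(\lambda)\uparrow\sum_{i\ge1}\lambda^{i-1}/i$, proving part 1.

For $\lambda\le1$ we have $\rho_n(\lambda)\le\sum_{i\le n}1/i$. The products with $i\le\sqrt n$ are at least $1/2$. This proves part 2.

For $\lambda>1$ we have $\rho_n(\lambda)\le n\lambda^n$. Choose $\alpha>0$ with $\lambda(1-\alpha)>1$. The term with $i=\lfloor\alpha n\rfloor$ is then $2^{\Omega(n)}$, proving part 3.

In part 4, every topological order $\sigma$ has $c^\sigma=c^{\min}$, so the bounds of Theorem 1 coincide. ∎

## B Proof of Theorem 2: Hardness Just Above Load One

Membership in EXP follows by solving the linear program for $J^*$ and enumerating orders for $C^*$.

For hardness, fix a language $\Lambda\in\mathrm{EXP}$ and an input $x$. For part 2, take $\Lambda\in\mathrm{PSPACE}$. All estimates assume that $|x|$ is sufficiently large, and $o(1)$ refers to $|x|\to\infty$.

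### B.1 The Source Game

The next lemma packages the standard protocols of [10, 11]. A move $q\xrightarrow{r}q'$ means that the player, at position $q$, receives challenge $r$ and then chooses $q'$.

**Lemma 1.** *There are numbers $d\le\operatorname{poly}(|x|)$ and $\tau\le2^{\operatorname{poly}(|x|)}$, with $\tau\le\operatorname{poly}(|x|)$ if $\Lambda\in\mathrm{PSPACE}$, for which the following holds. Given $\nu$ and $R\le2^{|x|}$, one can construct in time $\operatorname{poly}(|x|,\nu)$ a circuit deciding a move relation. Challenges lie in $\{0,1\}^\nu$, and positions lie in $\{0,1\}^k$ with $k=\operatorname{poly}(|x|,\nu)$. There are positions $q_{\rm start}$ and $q_{\rm acc}$ such that:*

1. *Every path from $q_{\rm start}$ has at most $R\tau$ moves.*
2. *If $x\in\Lambda$, the player can reach $q_{\rm acc}$ whatever the challenges.*
3. *If $x\notin\Lambda$, there are sets $\operatorname{Bad}(q)$ of at most $d$ challenges such that every path from $q_{\rm start}$ to $q_{\rm acc}$ has at least $R$ moves with $r\in\operatorname{Bad}(q)$.*

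*Proof.* A computation tableau gives a circuit of NAND gates and constant-zero gates whose output is one exactly when $x\in\Lambda$. Gates have names of polynomial length, and the wiring is computable in polynomial time. The depth $D$ is at most exponential. For $\Lambda\in\mathrm{PSPACE}$, expanding a quantified Boolean formula gives such a circuit of polynomial depth.

Let $\phi(g,g',g'',u)$ be a polynomial-size 3-CNF with exactly one solution $u$ when $g$ is a NAND gate with ordered inputs $g',g''$, and no solution otherwise. Let $\hat\phi$ be the product of its arithmetized clauses.

Work in the field with $2^\nu$ elements, which is constructible in deterministic polynomial time [14]. Let $\operatorname{eq}$ be the multilinear equality polynomial. Put $f_0=0$ and
$$f_{t+1}(\xi)=\sum_{g,g',g'',u\ \text{Boolean}}\operatorname{eq}(\xi,g)\,\hat\phi(g,g',g'',u)\,\bigl(1-f_t(g')f_t(g'')\bigr).\tag{2}$$
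Each $f_t$ is multilinear and, by induction, gives the values of all gates of depth at most $t$. So the initial claim "$f_D(\text{output})=1$" is true exactly when $x\in\Lambda$.

A general claim asserts that the sum (2), with an initial segment of its variables fixed to field elements, equals $y$. It has an associated univariate polynomial $P$, for which the player offers a candidate $Q$.

- If a summation variable remains, $P$ is the partial sum with the next variable left free. Call $Q$ *consistent* if $Q(0)+Q(1)=y$. After challenge $r$, the next claim is that the sum with this variable fixed to $r$ equals $Q(r)$.
- If none remains, $P(z)=f_t(g'+z(g''-g'))$. Call $Q$ consistent if $\operatorname{eq}\cdot\hat\phi\cdot(1-Q(0)Q(1))=y$. The next claim is $f_t(g'+r(g''-g'))=Q(r)$.

Let $d$ bound the degrees of all these $P$, and require $\deg Q\le d$. In both cases, $P$ is consistent exactly when the claim is true. The next claim is true exactly when $Q(r)=P(r)$.

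A position stores a repetition counter, a claim and a consistent $Q$. A move passes to the next claim, with any consistent candidate. If the next claim concerns $f_0$, the move is allowed only when that claim is true. It then begins a new repetition from the initial claim, or enters $q_{\rm acc}$ after repetition $R$. From $q_{\rm start}$, every challenge allows the first repetition to begin.

Let $\tau$ be one more than the number of moves in a repetition. Item 1 follows, and playing $Q=P$ proves item 2.

For item 3, put $\operatorname{Bad}(q)=\{r:Q(r)=P(r)\}$ at positions with a false claim, and $\operatorname{Bad}(q)=\varnothing$ at all other strings. A false claim forces $Q\ne P$, so this set has size at most $d$. Each completed repetition starts with a false claim and ends with a true one, so it contains a bad move. ∎

### B.2 Construction

**Parameters.** Put $L=\lceil\log_2(d\tau)\rceil$ and $\nu=L|x|$. View a challenge as a tuple $(r_1,\dots,r_L)$ of $|x|$-bit integers.

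A *configuration* assigns values to $K$ Boolean variables. These encode a phase bit $h$, a start flag $\iota$, positions $q$ and $q^-$, a challenge $r$, and auxiliary variables for the 3-CNFs below.

By Lemma 1, one even value $K=\operatorname{poly}(|x|)$ suffices for every $R\le2^{|x|}$. We have $K\ge L|x|$. In the PSPACE case, pad so that also $K\ge\tau$. Set
$$\kappa=\ln K,\qquad\eta=K^{-50},\qquad M=K^{\lceil200/\varepsilon\rceil},\qquad R=2M.$$
Let $N$ be the least power of two with $N\ge K^{55}$. For large $|x|$, both $N$ and $R$ are at most $2^{|x|}$.

**Clauses.** Besides literals, clauses may contain two kinds of *record symbols*:

- $Y_{b,i,a}$, for $b,a\in\{0,1\}$ and $i\le k$. It will record that $q_i=a$ held in a recent configuration of phase $b$.
- $W_{l,j}$, for $l\le L$ and $0\le j<N$. It will record the survival of member $j$ of pool $l$.

For $b\in\{0,1\}$, the set $\Phi_b$ consists of the following clauses.

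- **(C1)** The unit clause $[h=b]$, and $\ell\vee\neg\ell$ for every variable $\ell$.
- **(C2)** Unit clauses that zero all but the lowest $\log_2N$ bits of each $r_l$, together with a 3-CNF. For $b=1$, the 3-CNF expresses "$\iota=0$ and $q=q^-$". For $b=0$, it expresses "either $\iota=1$ and $q=q_{\rm start}$, or $\iota=0$ and $q^-\xrightarrow{r}q$".
- **(C3)** The clause $[\iota=1]\vee[q_i^-\ne a]\vee Y_{1-b,i,a}$, for all $i,a$.
- **(C4)** For $b=0$ only, the clause $[\iota=1]\vee[r_l\ne j]\vee W_{l,j}$, for all $l,j$. Here $[r_l\ne j]$ is a disjunction of $\log_2N$ literals.

Each clause has at most $K/2$ terms.

**Concepts.** A *block* is a set of $M$ concepts. Its *level* is the fraction currently mastered, and we use the same symbol for a block and its level. A single concept has level zero or one.

Each of the $2K$ literals $\ell$ has a *storage block* $X_\ell$. Write $X=\sum_\ell X_\ell$. We say that $\ell$ is *sensed* when
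$$X+X_\ell-X_{\neg\ell}\ge K+1-\eta.\tag{3}$$
All coefficients in (3) are nonnegative, since $X_{\neg\ell}$ cancels. Every other concept has an enabling condition.

| Object | Size | Enabled when |
|---|---|---|
| Sensor $Z_\ell$ | $M$ | $\ell$ is sensed |
| Clause block $\chi$, for $\chi\in\Phi_b$ | $M$ | $\sum_{\text{literals }\ell\in\chi}Z_\ell+K^{54}\sum_{\text{records }U\in\chi}U\ge\frac12$ |
| Check block $A_b$ | $M$ | $\sum_{\chi\in\Phi_b}\chi\ge\lvert\Phi_b\rvert-\frac12$ |
| Record $Y_{b,i,a}$ | $M$ | $A_b+Z_{[q_i=a]}\ge\frac32$ |
| Coin $\gamma_{l,j}$ | 1 | $[h=0]$ is sensed |
| Record $W_{l,j}$ | $M$ | $[h=1]$ is sensed and $\gamma_{l,j}=1$ |
| Accepting key | 1 | $A_0+\sum_{i\le k}Z_{[q_i=(q_{\rm acc})_i]}\ge k+\frac12$ |
| Overflow key | 1 | $X\ge K+1$ |

The condition for $W_{l,j}$ is also a single inequality: add $2K\gamma_{l,j}$ to the left side of (3) and $2K$ to the right side. There are at most $K^{57}$ blocks and single concepts in all, so
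$$M\le n\le K^{57}M,\qquad K\le n^{\varepsilon/200}.\tag{4}$$

**Weights.** After multiplication by $2M$, each condition reads $\sum_{u\in s}\alpha_u\ge\alpha_0$, with nonnegative integers of polynomial magnitude. Give each concept governed by this condition the bias $-n\alpha_0$ and incoming weights $n\alpha_u$.

Storage concepts have bias $-\lceil4\log_2n\rceil$. Let $p_0\le n^{-4}$ be the resulting success probability. Finally, each key sends weight $-b_v$ to every other concept $v$. Set
$$\delta=\frac{p_0}{(K+\eta)M}.$$
The construction takes polynomial time.

From now on we measure time and cost in units of $1/\delta$, so concepts are forgotten at rate one. While neither key is mastered:

- storage concepts are learned at rate $\mu=(K+\eta)M$;
- enabled concepts are learned at rate at least $n^4/2$;
- disabled concepts are learned at rate at most $2^{-n}/\delta\le2^{-n/2}$.

While a key is mastered, every concept is learned at rate at least $n^4/2$.

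**Criticality.** Let $\sigma$ list $K+1$ storage blocks, then the overflow key, then everything else. Its cost is at most $(K+1)/(K+\eta)+2n^{-3}\le1+\varepsilon$.

In any order, consider the first non-storage concept. If it is disabled, it alone costs more than one. If it is enabled, then $X\ge K-\eta$, so the preceding concepts cost at least $(K-\eta)/(K+\eta)\ge1-\varepsilon$. The instance is therefore $\varepsilon$-critical, and $1/2\le C^*\le2$ in our units.

**Marks.** Give each concept an independent rate-one Poisson process of *marks*. A mark erases the concept if it is mastered. This realizes the forgetting dynamics, and future marks are independent of the past under every policy.

### B.3 Completeness

**Lemma 2.** *If $x\in\Lambda$, then $J^*\le500\kappa M\tau$.*

*Proof.* We describe a trial that can start in any state. Whenever a key is mastered, the teacher ends the trial by spending at most $n^{-2}$ time teaching all missing concepts. With probability $1-o(1)$, no mark occurs in that time and the curriculum is completed.

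Until a key is mastered, the teacher *visits* a sequence of configurations. A visit to a configuration $z$ of phase $b$ has two stages.

1. **Loading.** Teach missing concepts in the $K$ storage blocks whose literals are true in $z$. Stop when at most $\eta M/4$ of these concepts are missing. The deadline is $52\kappa$.
2. **Sweep.** Pass once through the sensors of the true literals, the clause blocks of $\Phi_b$, the block $A_b$, and the records $Y_{b,i,q_i}$, in that order. Teach each concept that is missing when its turn comes. If $b=0$, continue with all coins, and then with the accepting key if $q=q_{\rm acc}$. If $b=1$, continue with the blocks $W_{l,j}$, abandoning a block as soon as its coin is missing. The deadline is $n^{-2}$.

The first configuration has $h=0$, $\iota=1$ and $q=q_{\rm start}$. Afterwards the phases alternate, $\iota=0$, and $q^-$ is the previous value of $q$.

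In phase one, keep $q=q^-$. In phase zero, choose each $r_l$ so that $W_{l,r_l}$ was completed in the preceding sweep, and choose $q$ by the winning strategy of Lemma 1. Set all remaining variables to satisfy (C2).

The trial is abandoned if a deadline is missed or some $r_l$ cannot be chosen. It has at most $2R\tau+1\le2^{2K}$ visits. We bound the failure probability of each.

*Loading.* Let $B$ count the missing concepts in the $K$ chosen blocks. It decreases at rate $\mu$ and increases at rate $KM-B$. During this stage,
$$B(t)=B(0)-\int_0^t(\eta M+B(u))\,du+\mathcal M(t),$$
where $\mathcal M$ is a martingale with unit jumps and predictable quadratic variation at most $3KMt$.

A martingale that starts at zero, has jumps bounded by one, and has predictable quadratic variation at most $w$ satisfies $\Pr(\sup|\mathcal M|\ge y)\le2\exp(-y^2/(2(w+y)))$ [15]. Hence $|\mathcal M|\le\eta M/8$ up to the deadline, except with probability $\exp(-M/K^{102})$.

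On this event, $(B-\mathcal M)'\le-(B-\mathcal M)$. If the stage lasted until time $52\kappa$, we would have
$$B\le K^{-51}M+\eta M/8<\eta M/4.$$
So loading meets its deadline.

*Marks.* Measure time from the start of the sweep. We require three events.

- At most $\eta M/4$ marks occur in the first $n^{-2}$ time. This fails with probability at most $e^{-\eta M/4}$.
- Every record block has at least $K^{-54}M$ concepts with no mark in the first $53\kappa$ time. By Chernoff's bound, this fails with probability at most $n\exp(-MK^{-53}/8)$.
- Every pool has a coin with no mark in the first $53\kappa$ time. This fails with probability at most $L(1-K^{-53})^N\le Le^{-K^2}$.

The period $53\kappa$ covers this sweep and the whole next visit. Each completed record therefore has level at least $K^{-54}$ throughout the next sweep. After a phase-zero sweep, some coin in each pool also remains mastered throughout the next sweep.

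*Sweep.* Assume these events for the current and earlier visits. At most $\eta M/2$ concepts are missing from the chosen storage blocks, so every true literal satisfies (3). The blocks already completed in this sweep have total level deficit at most $\eta/4$. Each clause contains a true literal or a record completed in the preceding sweep.

It follows, in the order of the sweep, that each concept is enabled while it is taught. At most $n$ acquisitions are needed, at rates at least $n^4/2$. The deadline is thus missed with probability at most $e^{-n}$. In phase one, the surviving coins ensure that every pool has a completed record.

Each visit fails with probability at most $2Le^{-K^2}$. By a union bound, a trial succeeds with probability at least $1/2$ from every state. It lasts at most $53\kappa(2R\tau+2)$. Repeating trials proves the lemma. ∎

By (4) and $\tau\le2^K$, Lemma 2 gives $J^*/C^*\le2^{n^\varepsilon}$. In the PSPACE case, $\tau\le K$ gives $J^*/C^*\le n^2$.

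### B.4 Capacity and Timing

Fix an arbitrary policy and put $H=\exp(M/K^{104})$. Let $t^*$ be the smaller of $H$ and the first time a key is acquired.

**Lemma 3.** *With probability $1-o(1)$, uniformly over policies, the following events all hold.*

- **(E1)** *For every block and every interval $I\subseteq[0,2H]$ with integer endpoints and length at most $60\kappa$, the fraction of the block with no mark in $I$ is within a factor two of $e^{-|I|}$.*
- **(E2)** *No disabled concept is acquired up to and including time $t^*$.*
- **(E3)** *$X\le K+2\eta$ up to time $t^*$.*

*Proof.* Chernoff's bound and a union bound show that (E1) fails with probability $O(nH^2)\exp(-MK^{-60}/8)$. Event (E2) fails with probability at most $H2^{-n/2}$.

For (E3), the count $B=MX$ increases at rate at most $\mu$ and decreases at rate $B$. Put $B_1=(K+3\eta/2)M$ and $\beta=B_1/\mu>1$. While $B\ge B_1$, the drift of $\beta^B$ is at most
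$$\beta^B(\beta-1)(\mu-B/\beta)\le0.$$
After each entrance to $B_1$ from below, the probability of reaching $(K+2\eta)M$ before falling below $B_1$, and before $t^*$, is therefore at most
$$\beta^{-\eta M/2}\le\exp\bigl(-M/(5K^{101})\bigr).$$
The expected number of entrances is at most $\mu H$. All three failure probabilities are $o(1)$. ∎

Call the intersection of these events the *regular event*. The rest of this subsection assumes it and concerns times before $t^*$.

**Lemma 4.**

1. *If a non-storage block has level at least $K^{-j}$ at time $t$, where $1\le j\le55$, then it was enabled at some time in $[t-(j+1)\kappa,t]$.*
2. *Complementary literals are never sensed within time $49\kappa$ of each other.*

*Proof.* Suppose the block in part 1 was disabled throughout the interval. By (E2), it gained no concepts there. If the interval reaches back to time zero, its level is zero. Otherwise every concept mastered at time $t$ has no mark in the interval. Rounding the endpoints inward, (E1) bounds the level by $2e^2K^{-j-1}<K^{-j}$. Both cases contradict the hypothesis.

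For part 2, (3) and (E3) show that sensing $\ell$ implies
$$X_\ell\ge1-3\eta,\qquad X_{\neg\ell}\le3\eta.$$
During the next $49\kappa$ time, (E1) with endpoints rounded outward gives
$$X_\ell\ge K^{-49}/(2e^2)-3\eta>3\eta.$$
So $\neg\ell$ cannot be sensed then. ∎

A *checkpoint of phase $b$* is a time $t$ at which $A_b$ is enabled. Every clause block of $\Phi_b$ then has level at least $1/2$, so it was enabled at some time in $[t-2\kappa,t]$. At that time, one of its at most $K/2$ terms contributed at least $1/K$. A second use of Lemma 4 gives:

> **(5)** Every clause of $\Phi_b$ contains a literal sensed during $[t-4\kappa,t]$ or a record enabled during $[t-58\kappa,t]$.

By (C1) and Lemma 4, exactly one literal of each variable is sensed during $[t-4\kappa,t]$. These literals define a configuration $z(t)$. It has $h=b$ and satisfies (C2). Lemma 4 also gives:

> **(6)** Every literal sensed within $45\kappa$ of $t$ is true in $z(t)$. In particular, checkpoints with different configurations are more than $45\kappa$ apart.

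**Lemma 5.** *Let $t$ be a checkpoint of phase $b$ whose configuration has $\iota=0$. There is a checkpoint $t'\in[t-60\kappa,t-45\kappa)$ of phase $1-b$ such that $q$ in $z(t')$ equals $q^-$ in $z(t)$.*

*Proof.* Fix $i$, and let $a$ be the value of $q_i^-$ in $z(t)$. By (C3) and (5), the record $Y_{1-b,i,a}$ was enabled at some time in $[t-58\kappa,t]$. Both $A_{1-b}$ and $Z_{[q_i=a]}$ then had level at least $1/2$.

By Lemma 4, the preceding $2\kappa$ time contains a checkpoint $t_i'$ of phase $1-b$ and a time at which $[q_i=a]$ was sensed. By (6), $q_i=a$ in $z(t_i')$.

The phases of $t_i'$ and $t$ differ, so $t_i'\in[t-60\kappa,t-45\kappa)$. The times $t_1',\dots,t_k'$ thus lie within $15\kappa$ of one another. By (6) they share one configuration, and any of them serves as $t'$. ∎

### B.5 Soundness

**Lemma 6.** *If $x\notin\Lambda$, every policy acquires a key by time $H$ with probability $o(1)$.*

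*Proof.* We first define an unlikely event, without conditioning on regularity. We then show that acquiring a key on the regular event forces it.

*Lucky times.* For an integer $a\ge0$, take the lexicographically first configuration whose literals were all sensed during $[a-1-4\kappa,a]$. Let $q^{(a)}$ be its position $q$. If no such configuration exists, put $q^{(a)}=q_{\rm start}$. This position is determined by the history up to time $a$.

Divide $(a,a+120\kappa]$ into twelve intervals of length $10\kappa$. Call a coin *$a$-durable* if one of these intervals contains none of its marks. Conditionally on the history up to $a$, these events are independent across coins. Each has probability at most $12K^{-10}\le K^{-9}$.

Call $a$ *lucky* if some $r\in\operatorname{Bad}(q^{(a)})$ has $r_l<N$ and $\gamma_{l,r_l}$ $a$-durable for every $l$. Then
$$\Pr(a\text{ is lucky}\mid\text{history up to }a)\le dK^{-9L},$$
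and luck is determined by time $a+120\kappa$. Successive conditioning shows that any fixed $M$ integers spaced more than $120\kappa$ apart are all lucky with probability at most $(dK^{-9L})^M$.

Consider windows of $\lfloor121\kappa R\tau\rfloor$ consecutive integers starting in $[0,H]$. The probability that some window contains $M$ lucky integers with this spacing is at most
$$(H+1)\Bigl(\frac{121e\kappa R\tau}{M}\,dK^{-9L}\Bigr)^M\le(H+1)2^{-M}=o(1).\tag{7}$$
Here we used $R=2M$ and $d\tau\le2^L$.

*Extracting an accepting path.* Suppose the regular event holds and a key is acquired by time $H$. By (E2) and (E3), the first key is the accepting key, and it was enabled just beforehand. Each term of its enabling condition was at least $1/2$. Lemma 4 and (6) give a phase-zero checkpoint with $q=q_{\rm acc}$.

Apply Lemma 5 repeatedly. Each application goes back more than $45\kappa$, so the process ends at a checkpoint with $\iota=1$. By (C2), this checkpoint has phase zero and position $q_{\rm start}$.

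We obtain checkpoints $t_0<t_1<\dots<t_{2m}$ of alternating phases, with consecutive gaps in $(45\kappa,60\kappa]$. By (C2), the positions at $t_0,t_2,\dots,t_{2m}$ form a path from $q_{\rm start}$ to $q_{\rm acc}$. Lemma 1 shows that $m\le R\tau$ and that at least $2M$ of its moves are bad.

*Bad moves give lucky times.* Consider a bad move from $t_{2i}$ to $t_{2i+2}$, and let $r$ be the challenge in $z(t_{2i+2})$. Put $a=\lceil t_{2i}\rceil$. By (6), $q^{(a)}$ is the position in $z(t_{2i})$.

For each $l$, (C4) and (5) show that $W_{l,r_l}$ was enabled at some time
$$t'\in[t_{2i+2}-58\kappa,\,t_{2i+2}]\subseteq[t_{2i}+32\kappa,\,t_{2i}+120\kappa].$$
At time $t'$, the coin $\gamma_{l,r_l}$ was mastered and $[h=1]$ was sensed. By Lemma 4, the coin was disabled throughout the preceding $31\kappa$ time. By (E2), it was not acquired in that period.

The coin therefore has no mark in $(t'-31\kappa,t']$. This interval lies in $(a,a+120\kappa]$ and contains one of the twelve subintervals. So the coin is $a$-durable. As this holds for every $l$, the integer $a$ is lucky.

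Taking every second bad move gives $M$ lucky integers, spaced at least $180\kappa-1>120\kappa$ apart. They span at most $120\kappa R\tau+1$ time, so the event in (7) occurs. Lemma 3 completes the proof. ∎

Reaching $V$ requires acquiring a key. Hence $x\notin\Lambda$ implies $J^*\ge H/2$. By (4),
$$\ln H=\frac M{K^{104}}\ge\frac n{K^{161}}\ge n^{1-161\varepsilon/200}.$$
Thus $J^*/C^*\ge H/4\ge2^{n^{1-\varepsilon}}$. Together with Lemma 2, this proves both parts of Theorem 2. ∎

## C Proof of Corollary 2: No Deterministic Collapse

Apply Theorem 2 with $\varepsilon/2$. The supplied order determines $C^*$ within a constant factor. For large $n$, an estimate of $J^*$ within $2\cdot2^{n^{1-\varepsilon}}$ therefore decides an EXP-complete promise problem. The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXP}$, which proves the first assertion.

For item 1, round every positive edge length up to a power of two. This changes distances by at most a factor two. A nondeterministic machine can guess a path one vertex at a time, storing only the current vertex, a step counter and the accumulated length. By Savitch's theorem, comparing the distance with a threshold is in PSPACE.

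For item 2, enumerate all circuits of the assumed size, and discard those that select an infeasible action at some state. The expected cost of each remaining policy is a coordinate of the solution of a nonsingular linear system. This system has dimension $2^n-1$, and its entries are computable in polynomial time.

Rational linear systems can be solved in space polylogarithmic in their bit size [16, 17]. Each policy's cost can thus be compared with a threshold in polynomial space. Testing whether some circuit meets the threshold decides the promise problem. ∎
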